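# A Critical Temperature for Ambient SFT: Minimax-Optimal Fine-tuning of a Softmax Head Exactly When $T\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient SFT (Daras et al., 2026) regularizes fine-tuning by matching the pre-trained model at a temperature $T$. Its analysis shows that, for generic teacher gaps of order $n^{-1/2}$, some $T\neq1$ has smaller leading-order risk than knowledge distillation. It does not say which temperatures work, how much they gain, or whether another method would do better. We answer these questions for a full softmax head. With an explicit weight, every $T\ge2$ attains the minimax rate over all estimators. Every $T<2$ can lose a factor proportional to the vocabulary size, however the weight is tuned. For a single context we also remove the asymptotics. There, every $T\ge2$ is minimax optimal up to a universal constant, for every sample size, vocabulary and teacher, and for logit gaps up to constant size. The worst-case factor lost in KL risk has order $n^{1-T/2}$ for $1\le T\le2$ and order $n$ for $T<1$.

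## 1 Introduction

A small fine-tuning set says a great deal about frequent tokens and very little about rare ones. A good method should follow the data on the former and stay near the pre-trained model on the latter. Daras et al. (2026) propose to do this with *Ambient SFT*, which adds to the cross-entropy a KL penalty between the tempered teacher and the tempered student. The choice $T=1$ is knowledge distillation (KD).

Their main theorem expands the risk in a log-linear model. It shows that, generically, some $T\ne1$ strictly improves on maximum likelihood, the frozen teacher and the best KD run. The proof differentiates at $T=1$. The resulting gain is therefore unquantified, may require $T<1$, and needs hyperparameters that depend on the unknown target. We ask: *at which temperatures is Ambient SFT as good as any estimator can be?*

A heuristic suggests the answer. Consider a token of probability $\pi$ whose logit is wrong by $\Delta$ in the teacher. The data supply curvature $\pi$ and noise $\sqrt{\pi/n}$, while the penalty supplies curvature $w\propto\pi^{1/T}$. Put $\tau=1/(n\Delta^2)$. For a frequent token, the bias $w\Delta/\pi$ stays below the sampling error only if $w\lesssim\sqrt{\pi\tau}$. For a rare token, the noise $\sqrt{\pi/n}/w$ stays below $\Delta$ only if $w\gtrsim\sqrt{\pi\tau}$. A power of $\pi$ meets both requirements exactly when its exponent is at most $1/2$.

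We prove that this threshold is correct. The difficulties are that the softmax normalizers couple all tokens, and that no quadratic approximation holds for tokens seen once or never. Our contributions are:

- **The critical temperature.** For a softmax head on $K$ tokens with general context features, the leading-order risk attains the minimax rate at every $T\ge2$. At every $T<2$ it can be larger by a factor of order $K$, and this order is sharp (Theorem 3.1).
- **Finite-sample optimality.** For a single context, the exact minimizer at any $T\ge2$ is minimax optimal in both Frobenius and KL risk. The constants are universal, even when $K\gg n$ (Theorem 3.2).
- **The price of a low temperature.** We determine the order of the worst-case loss in KL risk at every $T>0$. For KD it is a factor $\sqrt n$ (Theorem 3.3).

## 2 Background

**Notation.** The vocabulary is $\{1,\dots,K\}$ with $K\ge2$, and $\beta=1/T$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and subscripts list any further dependence. We write $d_H^2(p,r)=\sum_j(\sqrt{p_j}-\sqrt{r_j})^2$. For distributions, $d_H^2\le D_{\rm KL}$.

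**The log-linear model.** Tokens have embeddings $\phi(j)\in\mathbb R^d$ whose differences span $\mathbb R^d$. Context features $\psi\in\mathbb R^m$ have a fixed law, with $\|\psi\|\le R_\psi$ and $G=\mathbb E[\psi\psi^\top]\succ0$. A matrix $A$ defines
$$p_{A,T}(j\mid\psi)\propto\exp\big(\phi(j)^\top A\psi/T\big),\qquad p_A=p_{A,1}.$$
We know a teacher $A_{\rm pre}$ and observe $n$ i.i.d. pairs $(\psi_t,x_t)$ from the target $A_{\rm post}=A_{\rm pre}+B$.

**Ambient SFT.** The estimator $\widehat A_{\lambda,T}$ minimizes
$$\frac1n\sum_{t=1}^n\Big[-\log p_A(x_t\mid\psi_t)+\lambda\,D_{\rm KL}\big(p_{A_{\rm pre},T}(\cdot\mid\psi_t)\,\|\,p_{A,T}(\cdot\mid\psi_t)\big)\Big].\tag{1}$$
The value $\lambda=0$ gives maximum likelihood, and $\lambda=\infty$ means returning the teacher.

**The known guarantee.** Let
$$H_T=T^{-2}\,\mathbb E\big[\operatorname{Cov}_{p_{A_{\rm post},T}(\cdot\mid\psi)}(\phi)\otimes\psi\psi^\top\big],\qquad F=H_1,$$
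$$\rho(\lambda,T)=\lambda^2\|(F+\lambda H_T)^{-1}H_TB\|_F^2+\tfrac1n\operatorname{tr}\big((F+\lambda H_T)^{-1}F(F+\lambda H_T)^{-1}\big).$$
Daras et al. (2026) minimize (1) over a fixed ball containing both models, and assume that the minimizer is interior. For a fixed model, $\|B\|=O(n^{-1/2})$ and $(\lambda,T)$ in a compact subset of $(0,\infty)^2$, they prove
$$\mathbb E\|\widehat A_{\lambda,T}-A_{\rm post}\|_F^2=\rho(\lambda,T)+O(n^{-3/2}).\tag{2}$$
Under a non-degeneracy condition, they then show that for almost every $B$ some pair with $T\neq1$ has $\rho(\lambda,T)<\min_{\lambda'\in[0,\infty]}\rho(\lambda',1)$.

## 3 Method and Theoretical Results

**Problem setting.** Except in Section 3.2.4, we study a *full softmax head*, in which each token has its own weight vector. This is the log-linear model in which $\phi(j)$ is the $j$-th standard basis vector projected onto $\mathbf 1^\perp\subset\mathbb R^K$. Equivalently, $A$ is a $K\times m$ matrix whose rows sum to the zero vector, and the logits are $A\psi$. We whiten the features, so that $G=I$.

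Fix a probability vector $\pi$, such as the teacher's unigram distribution, and a number $\kappa\ge1$ such that almost surely
$$\kappa^{-1}\le p_{A_{\rm pre}}(j\mid\psi)/\pi_j\le\kappa\qquad\text{for all }j.$$
Thus $\kappa$ measures the influence of the context. It places no restriction on how rare a token can be. For $0<\Delta\le1/R_\psi$, let $\mathcal B_\Delta$ be the set of gaps $B$ whose rows have norm at most $\Delta$.

### 3.1 Choosing the weight

We keep the objective (1) and set
$$\tau=\frac{m}{n\Delta^2},\qquad\lambda_T=T^2\,\tau^{1-1/T}\sum_j\pi_j^{1/T}.\tag{3}$$
If $\tau>1$, we set $\lambda_T=\infty$ instead. The only information about the target that this rule uses is the radius $\Delta$.

### 3.2 Theoretical Analysis

All proofs are in Appendix A.

#### 3.2.1 The critical temperature

Our benchmark lets each token take the better of the teacher's error and its own sampling error:
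$$\omega_j^2=\min\Big\{\Delta^2,\frac{m}{n\pi_j}\Big\},\qquad\mathcal R=\sum_j\omega_j^2 .$$

**Theorem 3.1 (The critical temperature is 2).**

(a) **No estimator beats the benchmark.** Every estimator $\widehat A$ satisfies
$$\sup_{B\in\mathcal B_\Delta}\mathbb E\|\widehat A-A_{\rm post}\|_F^2\gtrsim_\kappa\mathcal R .$$

(b) **Every $T\ge2$ attains it.** For all $T\ge2$ and all $B\in\mathcal B_\Delta$,
$$\rho(\lambda_T,T)\lesssim_\kappa\mathcal R .$$

(c) **No $T<2$ does.** For every $T_0<2$ and $K\ge3$ there is a target with $m=1$ and the following property. For every $n\ge K^2$, with $\Delta=(K-1)/\sqrt n$, some teacher with $\kappa\le e^2$ and $B\in\mathcal B_\Delta$ satisfies
$$\inf_{\lambda\in[0,\infty],\ 0<T\le T_0}\rho(\lambda,T)\ \ge\ \frac{K-1}{18}\,\mathcal R .$$
This order is the largest possible, since always $\min\{\rho(0,T),\rho(\infty,T)\}\lesssim_\kappa K\mathcal R$.

The constants do not depend on $K$, $m$, $n$, $\pi$ or $T$. When $\Delta\propto n^{-1/2}$, the weight $\lambda_T$ is fixed and $\mathcal R\propto1/n$. Then (2) turns (b) into a bound on the true risk for all large $n$.

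On the instances in (c), the strict improvement of Daras et al. becomes an improvement by a factor of order $K$. The prescribed pair $(\lambda_2,2)$ achieves it, against maximum likelihood, the teacher and every KD run.

#### 3.2.2 Optimality at every sample size

The expansion (2) fixes the vocabulary and lets the teacher gap vanish. We now drop both restrictions, in the case of one context ($m=1$, $\psi\equiv1$).

Let $q$ be the teacher's distribution, ordered so that $q_1\ge\dots\ge q_K>0$, and take $\pi=q$. For $0<\Delta\le1$, the target $p$ lies in
$$\mathcal P=\Big\{p:\ \max_j\log\frac{p_j}{q_j}-\min_j\log\frac{p_j}{q_j}\le\Delta\Big\}.$$
This range of the logit gap is also the quantity in the contraction bound of Daras et al.

Let $r$ be the distribution given by the exact, unconstrained minimizer of (1). Its Frobenius loss is
$$\ell(p,r)=\min_{z\in\mathbb R}\sum_j\big(\log(r_j/p_j)-z\big)^2 .$$
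The benchmark for KL loss is $\mathcal R_{\rm KL}=\sum_{j\ge2}\min\{q_j\Delta^2,1/n\}$.

**Theorem 3.2 (Finite-sample minimax optimality).** Let $n$, $K$, $q$ and $\Delta\in(0,1]$ be arbitrary.

(a) **Upper bounds.** Let $T\ge2$. Take $\lambda=\infty$ if $n\Delta^2(1-q_1)\le1$, and $\lambda=\lambda_T$ otherwise. For every $p\in\mathcal P$ and every token $j$,
$$\mathbb E\log^2\frac{r_j}{p_j}\lesssim\omega_j^2,\qquad\mathbb E\,\ell(p,r)\lesssim\mathcal R,\qquad\mathbb E\,D_{\rm KL}(p\|r)\lesssim\mathcal R_{\rm KL}.$$

(b) **Matching lower bounds.** For every estimator, the suprema over $\mathcal P$ of these three risks are $\gtrsim\omega_j^2$ (for each $j\ge2$), $\gtrsim\mathcal R$ and $\gtrsim\mathcal R_{\rm KL}$, respectively.

One run is therefore optimal token by token, including on tokens that are unlikely to appear in the sample.

#### 3.2.3 The price of a low temperature

In the same setting, define the worst-case inefficiency of a temperature as
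$$\Gamma_n(T)=\sup_{K,q,\Delta}\ \inf_{\lambda\in[0,\infty]}\ \sup_{p\in\mathcal P}\ \frac{\mathbb E\,D_{\rm KL}(p\|r)}{\mathcal R_{\rm KL}} .$$

**Theorem 3.3 (Three temperature regimes).** Fix $T>0$ and let $n$ be sufficiently large.

(a) **KL risk.**
$$\Gamma_n(T)\ \asymp_T\ \begin{cases}n,&0<T<1,\\ n^{1-T/2},&1\le T\le2,\\ 1,&T\ge2.\end{cases}$$
For $T<2$, the lower bound holds even if $\lambda$ is chosen with knowledge of both $p$ and the sample.

(b) **Frobenius risk.** If $1\le T<2$, there are $K,q,\Delta$ and $p\in\mathcal P$ with
$$\inf_{\lambda\in[0,\infty]}\mathbb E\,\ell(p,r)\gtrsim_Tn^{(2-T)/(4-T)}\,\mathcal R .$$

In particular, optimally tuned KD can be worse than $T=2$ by a factor $\sqrt n$ in KL risk and $n^{1/3}$ in Frobenius risk.

#### 3.2.4 Arbitrary token embeddings

We do not claim the threshold 2 for arbitrary embeddings. For them, a classical Bayesian argument gives a complementary statement: high temperatures are nearly optimal on average. Let $\Sigma_0$ be the covariance of $\phi(j)$ under the uniform distribution. Suppose that the teacher's logits have range at most $R$ in every context, and write $F_0$ for $F$ at $B=0$.

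**Proposition 3.4 (Average optimality in every log-linear model).** Fix $\gamma>0$ and put $P=\gamma\,\Sigma_0\otimes G$. Draw $B\sim\mathcal N(0,P^{-1}/n)$, and let $V^*=\operatorname{tr}(F_0+P)^{-1}$. Every sequence of estimators has $\liminf_n n\,\mathbb E\|\widehat A-A_{\rm post}\|_F^2\ge V^*$, while
$$\lim_n n\,\mathbb E\rho(\gamma T^2,T)\le\cosh^2(R/T)\,V^* .$$
In contrast, $\min_{\lambda\in[0,\infty]}\lim_nn\,\mathbb E\rho(\lambda,1)>V^*$ unless $F_0$ is a multiple of $P$.

## 4 Related Work

The closest work is Daras et al. (2026), from which we take the estimator, the model and the formula for $\rho$. They also observe that a hot teacher adds curvature in directions where the data give little. Their improvement holds for almost every individual $B$, whereas our optimality statements are minimax or average-case. No temperature $T\ge2$ can win for every $B$, since they give an example in which $T=1$ is the unique optimum. Their instruction-tuning and reasoning experiments use $T=2.5$, which lies above our threshold.

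Tempered distillation, and the fact that it becomes logit matching at high temperature, are due to Hinton et al. (2015). Li and Hoiem (2017) use it to prevent forgetting. Zhou et al. (2021) study soft labels through a bias–variance decomposition. Frank and Davis (2026) and Luong and Chen (2026) study how temperature affects distillation in practice.

In statistics, Hector and Martin (2022) show that an untempered KL penalty toward a previously fitted generalized linear model can improve on maximum likelihood. Bach (2010) and Marteau-Ferey et al. (2019) give finite-sample bounds for ridge penalties using self-concordance.

Distribution estimation near a known reference is studied by Balasundaram and Thangaraj (2026) for $\ell_2$ loss, and by Balasundaram et al. (2026) for KL loss over a KL ball. The latter prove a matching lower bound when the reference is uniform. On our smaller class $\mathcal P$, their upper bound has order $\min\{\Delta^2,K/n\}$. The rate $\mathcal R_{\rm KL}$ is sharp for every reference and can be smaller by a factor of order $n$.

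Two classical ideas inform our results. Sums of coordinatewise minima are the minimax rates over Gaussian hyperrectangles (Donoho et al., 1990). A threshold on the order of a penalty appears in Natterer's (1984) analysis of linear Tikhonov regularization, and the heuristic in Section 1 is its analogue. Our lower bounds for all estimators use Assouad's method (see Tsybakov, 2009). Proposition 3.4 combines the van Trees inequality with the standard proof of the matrix Kantorovich inequality (Marshall and Olkin, 1990).

## 5 Conclusion and Future Work

For a full softmax head, temperature matching attains the minimax rate uniformly over token frequencies exactly when $T\ge2$. With general contexts we prove this for the leading-order risk, with constants that depend on $\kappa$. With one context we prove it for the exact risk, with universal constants. Natural next steps are a finite-sample theorem with shared context features and a rule that adapts to an unknown $\Delta$.

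## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 2010.
- H. Balasundaram, S. S. Narashiman, P. Mathur and A. Thangaraj. Semantic smoothing for language models via distribution estimation and embeddings. arXiv:2605.07994, 2026.
- H. Balasundaram and A. Thangaraj. Distribution estimation with side information. arXiv:2601.08535, 2026.
- S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms* 16, 2000.
- G. Daras, M. Papachristou, A. Klivans, A. Torralba and C. Daskalakis. Ambient LLMs: Data-efficient supervised fine-tuning via temperature matching. arXiv:2611.23229, 2026.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1990.
- L. Frank and J. Davis. A unified revisit of temperature in classification-based knowledge distillation. arXiv:2603.02430, 2026.
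- E. Hector and R. Martin. Turning the information-sharing dial: efficient inference from different data sources. arXiv:2207.08886, 2022.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- Z. Li and D. Hoiem. Learning without forgetting. *IEEE TPAMI*, 2017.
- H.-C. Luong and L. Chen. Rethinking the role of temperature in large language model distillation. arXiv:2606.00306, 2026.
- A. Marshall and I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* 40, 1990.
- U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis* 18, 1984.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
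- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
- H. Zhou et al. Rethinking soft labels for knowledge distillation: a bias-variance tradeoff perspective. arXiv:2102.00650, 2021.

## A Theory

### A.1 Preliminaries

For a real random variable, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. Besides the Chernoff and Pinsker inequalities, we use two concentration results.

**(R) Rosenthal's inequality** (Pinelis, 1994). Let $X_t$ be independent centered vectors in a Hilbert space, with norms at most $b$. Then the norm of $\sum_tX_t$ has $L^k$ norm $\lesssim_k(\sum_t\mathbb E\|X_t\|^2)^{1/2}+b$.

**(S) Self-bounding functions** (Boucheron et al., 2000). Let $Z\ge0$ be a function of independent variables, and let $Z_t$ be a function of all but the $t$-th. If $0\le Z-Z_t\le1$ and $\sum_t(Z-Z_t)\le Z$, then $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

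**Lemma A.1 (Penalty weights).** Let $T\ge2$ and $0<\tau\le1$. Put
$$w_j=\tau^{1-\beta}\pi_j^\beta,\qquad\nu_j=\min\{1,\sqrt{\tau/\pi_j}\}=\omega_j/\Delta,$$
$$\Omega=\sum_j\min\{\pi_j,w_j\},\qquad\Omega_0=\sum_j\min\{\pi_j,\tau\}.$$
Then $w_j$ lies between $\tau$ and $\sqrt{\pi_j\tau}$, and
$$\frac{\max\{w_j,\sqrt{\pi_j\tau}\}}{\pi_j+w_j}\le\nu_j,\qquad\tau\le\Omega_0\le\Omega\le1,$$
$$\Omega^2\le\sum_j\min\{\pi_j,w_j^2/\pi_j\}\le\Omega_0,\qquad\Omega_0^2\le\tau\sum_j\nu_j^2 .$$

*Proof.* We have $w_j=\tau(\pi_j/\tau)^\beta$ with $0<\beta\le1/2$, which gives the first claim. The first display follows by separating the cases $\pi_j\le\tau$ and $\pi_j>\tau$, and using $\sum_j\pi_j=1$.

For the second display, Cauchy–Schwarz gives $(\sum_jx_j)^2\le\sum_jx_j^2/\pi_j$. Apply this to $x_j=\min\{\pi_j,w_j\}$ and to $x_j=\min\{\pi_j,\tau\}$, and separate the same two cases. ∎

### A.2 Proof of Theorem 3.1

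Constants in this subsection may depend on $\kappa$.

**Part (a).** We use the two-point bound. If two laws have total variation at most $1/2$ and a real parameter differs between them by $g$, then every statistic has average mean squared error at least $g^2/8$.

Let $\gamma=1/(4\sqrt\kappa)$, and let $\sigma_{ji}$ be independent uniform signs. Put $B'_{ji}=\gamma\sigma_{ji}\omega_j/\sqrt m$, and obtain $B$ by subtracting the mean row. Then $B\in\mathcal B_\Delta$, and $B$ and $B'$ define the same conditionals.

On the convex hull of the matrices $B'$, each logit moves by at most $1/2$, so token $j$ has conditional probability at most $e\kappa\pi_j$. The Hessian of the log-normalizer is a variance. Hence, when $\sigma_{ji}$ is flipped, the KL divergence between the two laws of the sample is at most
$$\frac n2\,e\kappa\pi_j\,\frac{4\gamma^2\omega_j^2}{m}\,\mathbb E\psi_i^2\le\frac e8 .$$
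By Pinsker's inequality, the total variation is at most $1/2$.

The error $U=\widehat A-A_{\rm post}$ satisfies
$$\|U\|_F^2\ge\frac1{2K}\sum_i\sum_j\sum_{l\ne j}(U_{ji}-U_{li})^2 .$$
Flipping $\sigma_{ji}$ changes $B_{ji}-B_{li}$ by $2\gamma\omega_j/\sqrt m$. The corresponding term therefore has mean at least $\gamma^2\omega_j^2/(2m)$. Summing gives an average risk of at least $\gamma^2\mathcal R/8$.

**Part (b).** If $\tau>1$, then $\rho(\infty,T)=\|B\|_F^2\le K\Delta^2=\mathcal R$. Assume now that $\tau\le1$.

*Step 1: separating the tokens.* We have $\rho=\mathbb E\|u^\circ\|_F^2$, where
$$u^\circ=(F+\lambda H_T)^{-1}(\xi-\lambda H_TB)$$
and $\xi$ is a centered random matrix with covariance $F/n$. Denote the rows of $\xi$ and $B$ by $\xi_j$ and $b_j$. Note that $\sum_j\xi_j=0$.

Identify a row vector with the linear function of $\psi$ that it defines. Since $G=I$, this is an isometry onto an $m$-dimensional subspace $\mathcal L$ of $L^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

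Let $P_j$ and $W_j$ be the operators of multiplication by $p_{A_{\rm post}}(j\mid\psi)$ and $\lambda T^{-2}p_{A_{\rm post},T}(j\mid\psi)$. By (3) and $\Delta R_\psi\le1$, these functions are within a factor $e^2\kappa$ of $\pi_j$ and $w_j$, respectively. Consider
$$J(u,c,c')=\frac12\sum_j\Big[\langle u_j-c,P_j(u_j-c)\rangle+\langle u_j+b_j-c',W_j(u_j+b_j-c')\rangle\Big]-\sum_j\langle\xi_j,u_j\rangle$$
for $u_j\in\mathcal L$ and $c,c'\in L^2$. A variance is a minimum over centers, so minimizing over $c$ and $c'$ leaves
$$\tfrac12\langle u,Fu\rangle+\tfrac\lambda2\langle u+B,H_T(u+B)\rangle-\langle\xi,u\rangle,$$
which is minimized by $u^\circ$.

Adding one element of $\mathcal L$ to all of $u_j,c,c'$ does not change $J$. We may therefore impose $c\perp\mathcal L$. The resulting minimizer $u$ differs from $u^\circ$ by a common row, so $\|u^\circ\|_F^2\le\sum_j\|u_j\|^2$.

Let $D_j=\Pi(P_j+W_j)|_{\mathcal L}$, so that $\|D_j^{-1}\|\lesssim1/(\pi_j+w_j)$. For given $c,c'$, the optimal rows are
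$$u_j(c,c')=D_j^{-1}\big(\xi_j+\Pi P_jc+\Pi W_j(c'-b_j)\big).\tag{4}$$

*Step 2: bounding the two centers.* The quadratic part of $J$ is
$$\gtrsim\sum_j\big(\pi_j\|u_j-c\|^2+w_j\|u_j-c'\|^2\big).$$
This sum is at least $\|c\|^2$, because $c\perp\mathcal L$. It is also at least $\frac\Omega2\|c-c'\|^2$. Hence it is $\gtrsim\|c\|^2+\Omega\|c'\|^2$.

Suppose that at some point the gradient of $J$ in $u$ vanishes, and that its gradients in $c,c'$ are $g,g'$. The displacement from that point to the minimizer then satisfies
$$\|\delta c\|^2+\Omega\|\delta c'\|^2\lesssim\|g\|\,\|\delta c\|+\|g'\|\,\|\delta c'\|.\tag{5}$$
At the point $(u(0,0),0,0)$ the gradients are
$$g=-(I-\Pi)\sum_jP_jD_j^{-1}(\xi_j-\Pi W_jb_j),\qquad g'=-\sum_jW_jD_j^{-1}(\xi_j+\Pi P_jb_j).$$
In both, the terms involving $b_j$ have total norm $\lesssim\Delta\Omega$.

For the noise terms, $\operatorname{Cov}(\xi)\preceq(e^2\kappa/n)\operatorname{diag}(\pi)\otimes I_m$. Thus any linear maps $N_j:\mathcal L\to L^2$ satisfy
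$$\mathbb E\Big\|\sum_jN_j\xi_j\Big\|^2\lesssim\frac mn\sum_j\pi_j\|N_j\|^2 .$$
Since $m/n=\tau\Delta^2$, we obtain
$$\mathbb E\|g\|^2\lesssim\Delta^2(\tau+\Omega^2),\qquad\mathbb E\|g'\|^2\lesssim\Delta^2(\tau\Omega+\Omega^2).$$
By (5), the optimal $c'$ satisfies $\Omega\|c'\|^2\lesssim\|g\|^2+\|g'\|^2/\Omega$. As $\tau\le\Omega\le1$, this gives $\mathbb E\|c'\|^2\lesssim\Delta^2$.

Now apply (5) at $(u(0,c'),0,c')$, with $c'$ at its optimal value. Here $\delta c'=0$. By (4), the gradient in $c$ differs from $g$ by $O(\Omega\|c'\|)$. So the optimal $c$ satisfies $\|c\|\lesssim\|g\|+\Omega\|c'\|$, and Lemma A.1 gives
$$\mathbb E\|c\|^2\lesssim\Delta^2(\tau+\Omega^2)\lesssim\Delta^2\Omega_0 .$$

*Step 3: summing over tokens.* Substituting into (4) and using Lemma A.1,
$$\mathbb E\|u_j\|^2\lesssim\Delta^2\,\frac{\pi_j\tau+w_j^2+\pi_j^2\Omega_0}{(\pi_j+w_j)^2}\le\Delta^2\Big(2\nu_j^2+\frac{\Omega_0}{\tau}\min\{\pi_j,\tau\}\Big).$$
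The right side sums to $\Delta^2(2\sum_j\nu_j^2+\Omega_0^2/\tau)\le3\mathcal R$.

**Part (c).** Let $k=K-1$ and $\psi\equiv1$. The target $p$ gives mass $s\le1/(2k)$ to token $K$ and mass $(1-s)/k$ to each other token. Take $\pi=p$.

Let $B$ equal $\Delta$ on $\lfloor k/2\rfloor$ of the first $k$ tokens, $-\Delta$ on another $\lfloor k/2\rfloor$ of them, and zero elsewhere. Then $\kappa\le e^2$, $\|B\|^2\ge2k\Delta^2/3$ and $\mathcal R\le\Delta^2+2k^2/n=3\Delta^2$.

Write $p^{(T)}$ for the tempered target. The operators $F$ and $T^2H_T$ have two common eigenvectors:

- the vector $B$, with eigenvalues $p_1$ and $p_1^{(T)}$;
- the vector $(1,\dots,1,-k)$, with eigenvalues $Kp_1s\le2s$ and $Kp^{(T)}_1p^{(T)}_K$.

With $x=\lambda p_1^{(T)}/(T^2p_1)$, these two directions give
$$\rho(\lambda,T)\ge\Big(\frac x{1+x}\Big)^2\|B\|^2+\frac1{2n\big(\sqrt s+x\,p_K^{(T)}/\sqrt s\big)^2}.$$
If $x\ge1$, the first term is at least $k\Delta^2/6$.

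Suppose $x\le1$. For $T\le T_0$ we have $p^{(T)}_K\le(2ks)^{1/T_0}$, which is $o(\sqrt s)$ as $s\to0$. So for $s$ small enough, depending only on $k$ and $T_0$, the second term is at least $k^3/n=k\Delta^2$. In both cases $\rho\ge k\mathcal R/18$.

For the last claim, return to a general instance. We have $F\gtrsim(\operatorname{diag}\pi-\pi\pi^\top)\otimes I_m$. On $\mathbf 1^\perp$, the inverse of the first factor is the compression of $\operatorname{diag}(1/\pi)$. Hence $\rho(0,T)\lesssim Km/(n\min_j\pi_j)$. Also $\rho(\infty,T)\le K\Delta^2$. The smaller of the two is $\lesssim K\max_j\omega_j^2\le K\mathcal R$. ∎

### A.3 Proof of Theorem 3.2

Every $p\in\mathcal P$ satisfies $|\log(p_j/q_j)|\le\Delta$. Let $y$ be the empirical distribution and $\xi=y-p$.

**The stationarity equations.** For $0<\lambda<\infty$, the objective is strictly convex and coercive in the centered logits. Its minimizer satisfies
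$$r_j+\eta r_j^\beta=y_j+\eta_0q_j^\beta,\qquad\eta=\frac\lambda{T\sum_lr_l^\beta},\quad\eta_0=\frac\lambda{T\sum_lq_l^\beta}.\tag{6}$$
Define $a$ and $c$ by $\eta_0=aT$ and $\eta=\eta_0e^{-\beta c}$. Put
$$w_j=aq_j^\beta,\qquad\Omega=\sum_j\min\{q_j,w_j\},\qquad h(x)=T(e^{x/T}-1).$$
The choice $\lambda=\lambda_T$ gives $a=\tau^{1-\beta}$, in agreement with Lemma A.1. Equation (6) becomes
$$r_j+w_j\,h\big(\log(r_j/q_j)-c\big)=y_j.\tag{7}$$
The tokens now interact only through the random scalar $c$.

Up to Eq. (11) we allow any $T\ge1$ and $a>0$. Then $x\le h(x)\le e^x-1$. For arbitrary $y_j\ge0$ and $c\in\mathbb R$, let $r_j(y_j,c)$ be the unique positive solution of (7). It lies between $y_j$ and $q_je^c$, strictly so if these differ. Implicit differentiation gives $0<\partial_c\log r_j<1$. The bound $h(x)\le e^x-1$ gives
$$r_j(y_j,c)\ge\frac{q_je^c(y_j+w_j)}{q_je^c+w_j},\qquad\text{and hence}\qquad\frac{q_j}{r_j(y_j,c)}\le\frac{q_j}{w_j}+e^{-c}.\tag{8}$$

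**The population solution.** Let $(\bar r,\bar c)$ be the solution when $y$ is replaced by $p$. If $\bar c>\Delta$, then $\bar r_j>p_j$ for all $j$, which is impossible. The case $\bar c<-\Delta$ is symmetric. So $|\bar c|\le\Delta$ and $|\log(\bar r_j/q_j)|\le\Delta$. Together with (7), this gives $|\bar r_j-p_j|\lesssim\Delta\min\{q_j,w_j\}$, and so
$$d_H^2(p,\bar r)\lesssim\Delta^2\sum_j\min\{q_j,w_j^2/q_j\}.\tag{9}$$

**A decoupled estimate.** Let $s_j=r_j(y_j,\bar c)$. This depends only on the count of token $j$, and the $s_j$ need not sum to one. Put $\bar a=ae^{-\beta\bar c}\asymp a$ and $f(x)=x+\bar aTx^\beta$. Then
$$f(s_j)-f(\bar r_j)=\xi_j.\tag{10}$$
Define
$$W=d_H^2(s,\bar r),\qquad\alpha_j=1-\frac1{f'(\bar r_j)}=\frac{\bar a\bar r_j^\beta}{\bar r_j+\bar a\bar r_j^\beta},\qquad L=\sum_j\alpha_j\xi_j,\qquad\theta=\min\{1,|c-\bar c|\}.$$

**Lemma A.2 (The cost of normalization).** For every $T\ge1$ and every sample,
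$$\theta\,\Omega\lesssim|L|+W,\qquad d_H^2(r,\bar r)\lesssim W+L^2/\Omega .$$

*Proof.* Let $\chi(x)=\min\{x,\bar ax^\beta\}$ and $S=\sum_js_j-1$.

*The excess mass.* Put $x_j=s_j/\bar r_j$. By $\sum_j\xi_j=0$ and (10),
$$S+L=\sum_j\Big(s_j-\bar r_j-\frac{\xi_j}{f'(\bar r_j)}\Big)=\sum_j\alpha_j\bar r_j\big(x_j-1-h(\log x_j)\big).$$
The $j$-th term lies between $0$ and $\chi(\bar r_j)(x_j-1-\log x_j)$. If $x_j\ge1/4$, this is $\lesssim\bar r_j(\sqrt{x_j}-1)^2$. If $x_j<1/4$, then (8) gives $1/x_j\lesssim1+q_j/w_j$, so the term is
$$\lesssim\min\{q_j,w_j\}(1+q_j/w_j)\lesssim q_j\lesssim\bar r_j(\sqrt{x_j}-1)^2 .$$
Thus $|S|\lesssim|L|+W$.

*The shift in $c$.* Let $t=c-\bar c$. All differences $r_j-s_j$ have the sign of $t$, so $\sum_j|r_j-s_j|=|S|$. Subtracting the equations for $r_j$ and $s_j$ gives
$$|f(r_j)-f(s_j)|=\bar a\,|h(-t)|\,r_j^\beta\ge\tfrac12\theta\,\bar ar_j^\beta .$$
If $s_j/2\le r_j\le2s_j$, the mean value theorem yields $|r_j-s_j|\gtrsim\theta\chi(s_j)$. Otherwise $|r_j-s_j|\ge s_j/2$, and the same bound holds. So $\theta\sum_j\chi(s_j)\lesssim|S|$.

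Separating the cases $x_j\ge1/4$ and $x_j<1/4$ shows that
$$\chi(\bar r_j)\le4\chi(s_j)+4(\sqrt{s_j}-\sqrt{\bar r_j})^2 .$$
Since $\Omega\asymp\sum_j\chi(\bar r_j)$, the first claim follows.

*The Hellinger distance.* Since $|\log(r_j/s_j)|\le|t|$,
$$d_H^2(r,s)=\sum_j|r_j-s_j|\,\frac{|\sqrt{r_j}-\sqrt{s_j}|}{\sqrt{r_j}+\sqrt{s_j}}\le\theta|S|\lesssim\theta|L|+W .$$
If $|L|\le W$, then $\theta|L|\le W$. Otherwise the first claim gives $\theta|L|\lesssim L^2/\Omega$. The triangle inequality finishes the proof. ∎

We have $\mathbb EL^2\le\sum_j\alpha_j^2p_j/n\lesssim\Omega/n$. With (9), this gives for all $T\ge1$
$$\mathbb E\,d_H^2(p,r)\lesssim\Delta^2\sum_j\min\{q_j,w_j^2/q_j\}+\mathbb EW+\frac1n.\tag{11}$$

**Lemma A.3 (Moments of the normalizer).** Let $T\ge2$, $\tau\le1$ and $\lambda=\lambda_T$. Then $\mathbb EW\lesssim\Delta^2\Omega_0$. Moreover, writing $c_\pm$ for the positive and negative parts of $c$, the variable $Z=\Delta+c_++h(c_-)$ satisfies $\|Z\|_k\lesssim_k\Delta$ for all $k\ge2$.

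*Proof.* We will use $1/n=\tau\Delta^2\le\tau\le\Omega_0\le\Omega$ throughout.

The derivative of $z\mapsto f(z^2)$ is $2z+2\bar az^{2\beta-1}$. Since $2\beta\le1$, it is $\gtrsim\sqrt\tau$: use the first term for $z\ge\sqrt\tau$ and the second term otherwise. Also $|\xi_j|\ge|s_j-\bar r_j|$ by (10). Together these give
$$W\lesssim\sum_j\frac{\xi_j^2}{q_j+\tau}.$$
Hence $\mathbb EW\lesssim\Omega_0/(n\tau)=\Delta^2\Omega_0$. By (R),
$$\|W\|_k\lesssim_k\Delta^2\Omega_0+\frac1{n^2\tau}\lesssim\Delta^2\Omega,\qquad\|L\|_k\lesssim_k\sqrt{\Omega/n}+\frac1n\lesssim\Delta\Omega .$$
Lemma A.2 now gives $\|\theta\|_k\lesssim_k\Delta$. On the event $|c|\le5$ we have $Z\lesssim\Delta+\theta$, so only the two tails remain.

*The upper tail.* Fix $x\ge5$. Let $\zeta_j=w_j/(w_j+q_je^x)\in[0,1]$ and $\mu=\sum_j\zeta_jq_je^x\ge\Omega/2$. If $c>x$, then $\sum_jr_j(y_j,x)<1$, and (8) implies $\sum_j\zeta_jy_j>\mu$.

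The left side is an average of $n$ independent variables in $[0,1]$, with mean at most $e^{1-x}\mu$. The Chernoff bound gives
$$\mathbb P(c>x)\le e^{-n\mu(x-2)}\le e^{-x/(4\Delta^2)}.$$
Thus $\|c\,\mathbf 1\{c>5\}\|_k\lesssim_k\Delta$.

*The lower tail.* Suppose $c<-5$. We claim that
$$y_j-r_j\ge\tfrac12\min\{y_j,\tau\}-q_je^{c/2}\,\mathbf 1\{y_j<p_j/2\}.\tag{12}$$
There are three cases.

- If $r_j\le y_j/2$, the claim is clear.
- If $y_j/2<r_j\le q_je^{c/2}$, then $y_j<2e^{-3/2}p_j<p_j/2$, and the claim is again clear.
- If $r_j>\max\{y_j/2,\,q_je^{c/2}\}$, then (6) gives
$$y_j-r_j\ge ar_j^\beta\big(h(-c)-h(-c/2)\big)\ge\tfrac52ar_j^\beta\ge\tau^{1-\beta}y_j^\beta\ge\min\{y_j,\tau\}.$$

Let $Y=\sum_j\min\{y_j,\tau\}$ and $U=\sum_jq_j\mathbf 1\{y_j<p_j/2\}$. Summing (12) gives $Y\le2e^{c/2}U$. Since $T\ge2$, and since $\theta=1$ when $c<-5$,
$$h(-c)\,\mathbf 1\{c<-5\}\le2e^{-c/2}\,\mathbf 1\{c<-5\}\le4\theta\,U/Y.\tag{13}$$
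By the Minkowski and Chernoff inequalities,
$$\|U\|_k\le\sum_jq_je^{-np_j/(8k)}\lesssim_k\sum_j\min\{q_j,1/n\}\le\Omega_0 .$$

Next, $\mathbb EY\gtrsim\Omega_0$. Indeed, $\mathbb P(y_j\ge1/n)\gtrsim np_j$ when $np_j\le1$, and $\mathbb P(y_j\ge p_j/2)\gtrsim1$ otherwise.

The variable $nY$ is a sum of concave, nondecreasing, 1-Lipschitz functions of the counts, each vanishing at zero. It therefore satisfies (S), with $Z_t$ obtained by deleting the $t$-th observation. Also $Y\ge\tau\ge1/n$ always. Hence
$$\mathbb E(\Omega_0/Y)^k\lesssim_k1+(n\Omega_0)^ke^{-n\mathbb EY/8}\lesssim_k1 .$$
Hölder's inequality now bounds the $L^k$ norm of (13) by $O_k(\Delta)$. ∎

**Part (a) when $n\Delta^2(1-q_1)>1$.** Here $\tau<1$, so Lemma A.3 applies. Fix a token and drop its index. Put $v=\log(r/p)$ and $x=\log(p/q)-c$. Equation (7) reads
$$p(e^v-1)+w\,h(v+x)=\xi .$$
We have $|x|\le Z$ and $h(x)\le h(\Delta+c_-)\le3Z$. Let
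$$X=\frac{|\xi|+3wZ}{p+w}.$$
If $v\ge0$, then $pv+w(v+x)\le\xi$, so $v\le X$. If $v<0$, then
$$h(v+x)=e^{\beta v}h(x)+h(v)\le3Z+e^v-1,$$
so $1-e^v\le X$. In addition, (8) always gives $-v\le\log(1+p/w)+Z$. Therefore
$$|v|\le2X+\big(\log(1+p/w)+Z\big)\,\mathbf 1\{X>1/2\}.$$

*Rare tokens, $q\le\tau$.* Here $p/w\le e$, so $|v|\lesssim X+Z$. Since $\|\xi\|_2\lesssim\Delta\sqrt{q\tau}$, Lemmas A.1 and A.3 give $\|v\|_2\lesssim\Delta=\omega$.

*Frequent tokens, $q>\tau$.* Here $nq\ge1$, so (R) gives $\|\xi\|_k\lesssim_k\Delta\sqrt{q\tau}$. The same two lemmas give $\|X\|_k\lesssim_k\omega$. Since $w\ge\tau$, we also have $\log(1+p/w)\lesssim\sqrt{q/\tau}\le1/\omega$. So $|v|\lesssim X+X^2(Z+1/\omega)$, and Hölder's inequality gives $\|v\|_2\lesssim\omega$.

This proves the bound for each token. The Frobenius bound follows from $\ell(p,r)\le\sum_jv_j^2$. For the KL loss,
$$D_{\rm KL}(p\|r)=\sum_jp_j(e^{v_j}-1-v_j)\lesssim\sum_jp_jv_j^2+d_H^2(p,r).$$
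By (11) and Lemmas A.1 and A.3, its mean is $\lesssim\Delta^2\Omega_0\le\mathcal R_{\rm KL}+1/n$. Finally, $\mathcal R_{\rm KL}\ge\min\{\Delta^2(1-q_1),1/n\}=1/n$.

**Part (a) when $n\Delta^2(1-q_1)\le1$.** For every $p\in\mathcal P$ we have $|p_j-q_j|\lesssim\Delta q_j$, and hence $|p_1-q_1|\lesssim\Delta\min\{q_1,1-q_1\}$. Thus, with no condition on $n$,
$$D_{\rm KL}(p\|q)\le\sum_j\frac{(p_j-q_j)^2}{q_j}\lesssim\Delta^2(1-q_1)\le\max\{1,n\Delta^2\}\,\mathcal R_{\rm KL}.\tag{14}$$
In the present case $r=q$ and $\mathcal R_{\rm KL}=\Delta^2(1-q_1)$, which gives the KL bound. For $j\ge2$ we have $|v_j|\le\Delta=\omega_j$. For the first token, $|v_1|\le\Delta$ and $v_1^2\lesssim\Delta^2(1-q_1)/q_1\le1/(nq_1)$. The Frobenius bound follows by summing.

**Part (b).** Use the random targets from the proof of Theorem 3.1(a), with $m=\kappa=1$. They lie in $\mathcal P$, which gives the Frobenius bound.

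Flipping $\sigma_j$ changes the log-odds of token $j$ by $\omega_j/2$. For $j\ge2$ we have $q_j\le1/2$, so $1-p_j\gtrsim1$ throughout the flip. Thus $\log p_j$ changes by $\gtrsim\omega_j$, and $\sqrt{p_j}$ changes by $\gtrsim\sqrt{q_j}\,\omega_j$. The two-point bound applied to $\log p_j$ gives the claim for each token. Applied to each $\sqrt{p_j}$ and summed, it shows that the average of $d_H^2$, and hence of $D_{\rm KL}$, is $\gtrsim\mathcal R_{\rm KL}$. ∎

### A.4 Proof of Theorem 3.3

Constants in this subsection may depend on $T$. The case $T\ge2$ is Theorem 3.2.

**Upper bounds.** For $T<1$, take $\lambda=\infty$ and use (14).

For $1\le T<2$, put $\Gamma=n^{1-T/2}$ and $N=n\Delta^2$. If $N\le\Gamma$ or $N(1-q_1)\le1$, then $\lambda=\infty$ suffices, again by (14). Otherwise $\mathcal R_{\rm KL}\ge1/n$, and we choose $a\in[1/n,1)$ by
$$a^{1+T/2}=\Gamma/N .$$

Since $2\beta\ge1$, Eq. (10) gives $|\xi_j|\ge\bar a|\sqrt{s_j}-\sqrt{\bar r_j}|^{2\beta}$. It also gives $|\xi_j|\ge|s_j-\bar r_j|$. Hence
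$$W\lesssim\sum_j\min\{\xi_j^2/q_j,\ |\xi_j/a|^T\}.$$
By Hölder's inequality,
$$\mathbb E|\xi_j|^T\le(\mathbb E|\xi_j|)^{2-T}(\mathbb E\xi_j^2)^{T-1}\lesssim q_jn^{1-T}.$$
Also $w_j^2/q_j\le a^2$. Our choice of $a$ makes $n^{1-T}a^{-T}/\Delta^2=Na^2=\Gamma a^{1-T/2}$. So (11) gives
$$\mathbb E\,d_H^2(p,r)\lesssim(1+\Gamma a^{1-T/2})\,\mathcal R_{\rm KL}.$$

To pass to KL, note that (6) implies $e^{-\beta c}r_j^\beta\le q_j^\beta+y_j/a$. Taking $\ell_T$ norms gives $e^{-\beta c}\le1+1/a$. Then (8) gives $p_j/r_j\lesssim a^{-2}$. The elementary inequality $e^v-1-v\lesssim(1+v_-)(e^{v/2}-1)^2$ now yields
$$\mathbb E\,D_{\rm KL}(p\|r)\lesssim\log(e/a)\,(1+\Gamma a^{1-T/2})\,\mathcal R_{\rm KL}\lesssim\Gamma\,\mathcal R_{\rm KL}.$$
The last step uses $\log(e/a)\le\log(en)\lesssim\Gamma$ and $a^{1-T/2}\log(e/a)\lesssim1$.

**A family of hard instances.** The teacher has $M$ rare tokens, each of mass $s$, where $s$ now denotes a scalar and $\varepsilon=Ms\le1/2$. It also has an even number $k$ of frequent tokens, each of mass $(1-\varepsilon)/k$.

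Let $\sigma_j$ be $+1$ on half of the frequent tokens, $-1$ on the other half, and $0$ on the rare tokens. The target is $p_j=q_j(1+\sigma_j\delta)$ with $\delta\le1/3$. It lies in $\mathcal P$ for $\Delta=3\delta$. Equation (6) also holds for $\lambda=0$, where $r=y$.

**Lemma A.4 (Fitting the frequent tokens forces a weak penalty).** Suppose $T\ge1$ or $k=2$. There is $\gamma=\gamma(T)>0$ with the following property. On the event $\mathcal E=\{|\sum_j\sigma_j\xi_j|\le\gamma\delta\}$, any $\lambda$ with $\sum_j|r_j-p_j|\le\gamma\delta$ is finite and has $\eta\le k^{\beta-1}$.

*Proof.* We have $\sum_j\sigma_jp_j^\beta\gtrsim k^{1-\beta}\delta$. For frequent tokens, $|r_j^\beta-p_j^\beta|\lesssim k^{1-\beta}|r_j-p_j|$. When $\beta\le1$ this follows from $|x^\beta-1|\le|x-1|$. When $\beta>1$ and $k=2$, it follows because $x^\beta$ is Lipschitz on $[0,1]$.

So for small $\gamma$ we get $\sum_j\sigma_jr_j^\beta\gtrsim k^{1-\beta}\delta$. Since $\sum_j\sigma_jq_j^\beta=0$, this excludes $r=q$. Multiplying (6) by $\sigma_j$ and summing gives
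$$\eta\sum_j\sigma_jr_j^\beta=\sum_j\sigma_j(y_j-r_j)\le2\gamma\delta .$$
Thus $\eta\lesssim\gamma k^{\beta-1}$, and it remains to decrease $\gamma$. ∎

In each instance below $n\delta^2\to\infty$, so $\mathbb P(\mathcal E)\to1$ by Chebyshev's inequality.

**KL risk for $1\le T<2$.** Take
$$k=2,\qquad\delta^2=n^{-T/2},\qquad s=(2n)^{-T}/4,\qquad M=\lceil n^{T/2-1}/s\rceil .$$
Then $\mathcal R_{\rm KL}\le1/n+9\varepsilon\delta^2\lesssim1/n$.

Let $D$ be the number of distinct rare tokens observed. Since $ns\le1$, we have $\mathbb ED\ge n\varepsilon/2\ge n^{T/2}/2$. The indicators in $D$ are negatively correlated, so $\operatorname{Var}D\le\mathbb ED$. Hence, with probability tending to one, $\mathcal E$ holds and $D\ge n^{T/2}/4$.

On this event, consider any $\lambda$. If $\sum_j|r_j-p_j|>\gamma\delta$, then Pinsker's inequality gives $D_{\rm KL}(p\|r)\gtrsim n^{-T/2}$. Otherwise $\eta\le1$. By (6), each observed token then has $2r_j^\beta\ge1/n$, that is, $r_j\ge4s$. So
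$$D_{\rm KL}(p\|r)\ge d_H^2(p,r)\ge Ds\gtrsim n^{-T/2}.$$
In both cases the ratio to $\mathcal R_{\rm KL}$ is $\gtrsim n^{1-T/2}$, simultaneously for all $\lambda$.

**KL risk for $T<1$.** Take $k=2$, $\delta=1/3$ and $\varepsilon=1/n$, so that $\mathcal R_{\rm KL}\le2/n$. On $\mathcal E$, each $\lambda$ has either $D_{\rm KL}(p\|r)\gtrsim1$ or $\eta\le2^{\beta-1}$.

In the second case, (6) for a frequent token gives $\eta_0\le C_T$. Each of the at least $M-n$ unobserved rare tokens then has $r_j\le C_Ts^\beta$. The terms $p_j\log(p_j/r_j)-p_j+r_j$ are nonnegative and sum to the KL divergence. So for large $M$,
$$D_{\rm KL}(p\|r)\ge(M-n)\,s\,\big((\beta-1)\log(1/s)-\log C_T-1\big)\ge1 .$$
The ratio is therefore $\gtrsim n$, again simultaneously for all $\lambda$.

**Frobenius risk for $1\le T<2$.** Take $M=1$, an even integer $k\asymp n^{(2-T)/(4-T)}$, and
$$\delta=k/\sqrt n,\qquad s=e^{-20}k^{T-1}n^{-T}.$$
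Then $\mathcal R\lesssim\delta^2$ and $k\delta^2\asymp ns\lesssim1$. Writing $\ell=\ell(p,r)$, it suffices to show that $\mathbb E\ell\gtrsim k\delta^2$ for every $\lambda$.

Suppose $\ell\le1$. Let $v_j=\log(r_j/p_j)$, and let $z$ attain the minimum in $\ell$. From $e^{-z}=\sum_jp_je^{v_j-z}$ we get $|z|\le1$ and $|z|\lesssim\sum_jp_j|v_j-z|$. Consequently,
$$\max_j|v_j|\le2,\qquad\sum_j|r_j-p_j|\lesssim\sqrt{\ell/k},\qquad e^{-3}\eta_0\le\eta\le e^3\eta_0 ,$$
where the last statement is for finite $\lambda$. The number $\eta_0$ is deterministic, and there are two cases.

- Suppose $\lambda=\infty$ or $\eta_0>e^3k^{\beta-1}$. On $\mathcal E$, either $\ell>1$ or Lemma A.4 forces $\sum_j|r_j-p_j|>\gamma\delta$. Both alternatives give $\ell\gtrsim k\delta^2$.
- Suppose $\eta_0\le e^3k^{\beta-1}$. If the rare token is observed and $\ell\le1$, then (6) gives
$$\frac1n\le e^2s+e^8k^{\beta-1}s^\beta\le\frac{e^{-18}+e^{-2}}n,$$
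a contradiction. So $\mathbb E\ell\ge1-(1-s)^n\ge ns/2\gtrsim k\delta^2$. ∎

### A.5 Proof of Proposition 3.4

The van Trees inequality (Van Trees, 1968) bounds the Bayes mean-squared-error matrix of any estimator from below. The bound is the inverse of the sum of the average Fisher information and the information of the prior. Here this is $(n\,\mathbb EF+nP)^{-1}$. Since $\mathbb EF\to F_0$, the first claim follows.

Write $B=B_0/\sqrt n$. Since the features are bounded, $n\rho\le Ce^{C\|B_0\|}$ with $C$ independent of $n$. Let $M$ be the value of $\lambda H_T$ at $B=0$. Dominated convergence gives
$$\lim_nn\,\mathbb E\rho=\operatorname{tr}\big[(F_0+M)^{-1}(F_0+MP^{-1}M)(F_0+M)^{-1}\big].\tag{15}$$

The tempered teacher is within a factor $e^{R/T}$ of the uniform distribution. For $\lambda=\gamma T^2$, the spectrum of $P^{-1/2}MP^{-1/2}$ therefore lies in $[e^{-R/T},e^{R/T}]$. On this interval $x^2\le2bx-1$, where $b=\cosh(R/T)\ge1$. Hence
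$$F_0+MP^{-1}M\preceq2b(F_0+M)-(F_0+P)\preceq b^2(F_0+M)(F_0+P)^{-1}(F_0+M),$$
where the second step completes a square. Substituting into (15) proves the upper bound.

Finally, put $Q=(F_0+M)^{-1}M$. Then (15) equals
$$\operatorname{tr}\big[(I-Q)F_0^{-1}(I-Q)^\top+QP^{-1}Q^\top\big].$$
This is strictly convex in $Q$, and its minimum $V^*$ is attained only at $Q=(F_0+P)^{-1}P$. At $T=1$ we have $Q=\frac\lambda{1+\lambda}I$, which ranges over a compact set as $\lambda$ ranges over $[0,\infty]$. That set contains the minimizer only if $F_0$ is a multiple of $P$. ∎
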